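# A Threshold for Spurious Clusters in Reduced-Rank Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced-rank model-based clustering fits a $K$-component Gaussian mixture to an $r$-dimensional orthonormal projection of the data, and optimizes the mixture and the projection together. We ask when this method finds clusters in data that have none. For $n$ standard Gaussian observations in dimension $p$ with $p/n\to\gamma$, we show that the answer changes at $\gamma=1/(4K^2)$, for every rank $r$. Above this value, a mixture beats every single Gaussian by a log-likelihood of order $n$. Below it, the best mixture in a fixed neighborhood of the best single Gaussian collapses to that Gaussian, even with unequal covariances and arbitrarily small weights. With a common covariance, the global maximizer obeys the same threshold up to a factor that tends to one as $K$ grows. The proofs combine a sharp expansion at the lower edge of the sample spectrum with Bernstein-type inequalities for finite mixtures.

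*Mathematics subject classification:* 62H30, 60B20

*Key words:* Clustering, Gaussian mixture model, Phase transition, Projection pursuit, Reduced-rank model.

## 1. Introduction

Yang, Wang and Ma [15] cluster high-dimensional data by maximizing the Gaussian mixture likelihood of $B^Tx_1,\dots,B^Tx_n$ over both the mixture and an orthonormal $p\times r$ matrix $B$. The unpenalized fit is used to choose the number of clusters and the rank, and it supplies the weights of their adaptive group Lasso. As $B$ is chosen from the data, it may create clusters that are absent from the population. It is natural to ask how many observations per variable prevent this.

The literature on projection pursuit suggests that no fixed number suffices. A Gaussian sample has non-Gaussian projections whenever $p/n\to\gamma>0$ [3, 4]. Montanari and Zhou [11] find the Wasserstein radius of the set of attainable laws, exactly for $r=1$ and up to a constant for $r>1$. The laws reached by efficient algorithms are studied in [9, 12]. These works describe which projections exist, but they do not determine which one a mixture likelihood selects. The theory of overfitted mixtures [5, 8, 14, 16] does not decide this either, since the criterion in [15] is not a log-density of the observations.

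In this paper, we show that a fixed number does suffice under suitable restrictions on the mixture, and that the critical number is $4K^2$. The criterion rewards small projected variance, so it draws $B$ to the bottom of the sample spectrum. From there, any departure from normality must be paid for in variance. A departure of Hermite degree $j\ge3$ is worth its price exactly when $j\sqrt\gamma>1$, and the highest degree available to $K$ nearly equal components is $2K$. To our knowledge, no such threshold was known, even for $r=1$ and $K=2$. It is particular to the criterion of [15], and it disappears if the criterion is completed to a likelihood for all $p$ coordinates.

Section 2 sets up the problem and gives the expansion at the spectral edge. Section 3 states the threshold theorems, and Section 4 summarizes. Appendix A contains the proofs, and Appendix B gives two counter examples that delimit the results.

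## 2. Reduced-rank Clustering of Pure Noise

Let $x_1,\dots,x_n$ be independent $N_p(0,I)$ vectors, forming the rows of $X$. The integers $r\ge1$ and $K\ge2$ are fixed, and $p/n\to\gamma\in(0,1)$. Put
$$\varepsilon=\sqrt\gamma,\qquad s=1-\varepsilon .$$
We write $G$ for a standard Gaussian vector or scalar, $\phi$ for its density, and $\|\cdot\|_q$ for the norm of $L^q(\phi)$. For matrices, $\|\cdot\|$ is the operator norm. The abbreviation "whp" means with probability tending to one.

### 2.1. The reduced-rank likelihood

For $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$, let $f_\theta$ be the density of $\sum_k\pi_kN_r(\mu_k,\Sigma_k)$. The criterion (2.2) of [15] is
$$l(B,\theta)=\sum_{i=1}^n\log f_\theta(B^Tx_i),\qquad B^TB=I_r. \tag{2.1}$$

Let $s_n^2$ be the smallest eigenvalue of $X^TX/n$. The $r$ smallest eigenvalues tend to $s^2$, with or without centering [1]. Hence the best single Gaussian attains $l/n\to l_*$, where
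$$l_*=-\tfrac r2\log(2\pi e s^2).$$
The same limit is attained by the density $f_*$ of $N_r(0,s^2I)$ when $B$ consists of the bottom eigenvectors.

### 2.2. Expansion at the spectral edge

We standardize the mixture by setting
$$m_k=\mu_k/s,\qquad T_k=\Sigma_k/s^2-I,\qquad 1+g(y)=e^{u(y)}=\frac{s^rf_\theta(sy)}{\phi(y)}.$$
Thus $Eg(G)=0$, and $g=0$ exactly when $f_\theta=f_*$. Let $P_B$ be the empirical law of the points $B^Tx_i/s_n$, and write $P_Bv=\int v\,dP_B$. The excess variance of $B$ is
$$\Delta=\Delta(B)=P_B|y|^2-r\ge0 .$$
Suppose that the means, covariances and inverse covariances are bounded. Then $|\nabla\log f_\theta(y)|\le C(1+|y|)$, so uniformly in $B$ and $\theta$,
$$n^{-1}l(B,\theta)-l_*=P_Bu-\tfrac12\Delta+o_p(1). \tag{2.2}$$

**Proposition 2.1.** *(Edge bound) Let $\gamma\le1/4$ and $0<M\le1/2$. Suppose that $v\in C^2(\mathbb R^r)$ satisfies $|\nabla v(0)|\le M$ and $\sup_y\|\nabla^2v(y)\|\le M$. Then whp, for all $B$,*
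$$P_Bv\le Ev(G)+\sqrt{\varepsilon\Delta}\,\|\nabla v\|_2+C\big(M^{1/4}\Delta+M^{19/9}\big),$$
*where $C$ depends only on $r$.*

The following outline explains the threshold, and Appendix A makes it rigorous. Let $g=\sum_{j\ge1}g_j$ be the decomposition by Hermite degree. For small $g$, we have $Eu\approx-\|g\|_2^2/2$ and $\|\nabla u\|_2^2\approx\sum_jj\|g_j\|_2^2$. Maximizing over $\Delta$ then bounds (2.2), to leading order, by
$$\tfrac12\sum_{j\ge1}(j\varepsilon-1)\|g_j\|_2^2 .$$
For $K$ nearly equal components, the degrees above $2K$ turn out to be negligible, while degree $2K$ can dominate.

## 3. Asymptotic Theory

The parameter space $\Theta_K$ is defined by the two boundedness conditions of [15], with constants for which $f_*$ is interior.

**Assumption 1.** The means satisfy $|\mu_k|\le c_1$, where $c_1>0$.

**Assumption 2.** The eigenvalues of each $\Sigma_k$ lie in $[c_2,c_3]$, where $0<c_2<s^2$ and $c_3\ge1$.

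The weights range over the whole simplex. We also use the subsets
$$\Theta_K^{\rm com}=\{\Sigma_1=\dots=\Sigma_K\},\qquad \Theta_K^{\rm loc}(\delta)=\{|\mu_k|\le\delta,\ \|\Sigma_k-s^2I\|\le\delta\text{ for all }k\}.$$

For a compact $\Theta\subset\Theta_K$, let $(\hat B,\hat\theta)$ be any maximizer of (2.1) over $\theta\in\Theta$ and all orthonormal $B$.

- The fit *collapses* on $\Theta$ if $\int|f_{\hat\theta}-f_*|\to0$ and $l(\hat B,\hat\theta)/n\to l_*$ in probability.
- The fit *splits* on $\Theta$ if, for some $c>0$, whp $l(\hat B,\hat\theta)/n\ge l_*+c$ and $\int|f_{\hat\theta}-f|\ge c$ for every Gaussian density $f$.

**Theorem 3.1.** *(Spurious clusters) If $\gamma>1/(4K^2)$, the fit splits on every compact $\Theta\subset\Theta_K$ that contains $\Theta_K^{\rm com}\cap\Theta_K^{\rm loc}(\delta)$ for some $\delta>0$.*

The proof exhibits an improving projection, computed from one eigendecomposition of $X^TX$.

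**Theorem 3.2.** *(Exact local threshold) If $\gamma_1<1/(4K^2)$, there is $\delta>0$ such that the fit collapses on $\Theta_K^{\rm loc}(\delta)$ for every $\gamma\le\gamma_1$.*

Theorems 3.1 and 3.2 show that the single Gaussian loses stability exactly at $n=4K^2p$. Only the mixture parameters are localized here, and the maximization over $B$ is global. Next, we remove the localization.

**Theorem 3.3.** *(Global threshold)*

*(a) For every $\eta>0$ there is $C=C(\eta,r,c_1,c_2,c_3)$ such that, for all $K\ge2$, the fit collapses on $\Theta_K^{\rm com}$ whenever*
$$\gamma\le\big((2+\eta)K+C\big)^{-2}.$$

*(b) For every $K$ and $\pi_0\in(0,1/K]$, the fit collapses on $\Theta_K\cap\{\min_k\pi_k\ge\pi_0\}$ for all sufficiently small $\gamma>0$.*

In particular, let $\gamma=\kappa/K^2$ with $\kappa$ fixed. For all large $K$, the global fit with common covariance collapses if $\kappa<1/4$ and splits if $\kappa>1/4$. Appendix B shows that Theorem 3.3 needs some restriction on the covariances or the weights.

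## 4. Summary

On pure noise, the reduced-rank likelihood has a phase transition at $4K^2$ observations per variable, regardless of the rank. For $K=4$ and $n=500$, this corresponds to about eight variables. The constant is exact for local stability at every $K$, and asymptotically exact for the global fit with common covariance. We have not determined the exact global threshold at a fixed $K$, which could be smaller than $1/(4K^2)$. The effect of the group Lasso penalty is another open question.

## Appendix A: Technical Proofs

Let $O$ be Haar distributed on $SO(n)$ and independent of $X$. Since $OX$ has the law of $X$, we may take $OX$ as the data and condition on $X$. Put $A=X/(s_n\sqrt n)$, so that $A^TA\succeq I$ and $\Delta=\|AB\|_F^2-r$.

For $\zeta>0$, let $\Pi$ project onto the eigenvectors of $A^TA$ with eigenvalue above $1+\zeta$. Define $\Gamma=(A^TA-I)^{-1/2}\Pi A^T$, with the inverse taken on the range of $\Pi$. Then $\|\Gamma\|^2\le1+1/\zeta$.

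The Marchenko–Pastur density is $\sqrt{(x_+-x)(x-s^2)}/(2\pi\gamma x)$ on $[s^2,x_+]$, where $x_+=(1+\varepsilon)^2$, and the extreme eigenvalues converge to the endpoints [1]. Hence
$$\frac{\|\Gamma\|_F^2}{n}\to\varepsilon_\zeta:=\frac1{2\pi}\int_{s^2(1+\zeta)<x<x_+}\sqrt{\frac{x_+-x}{x-s^2}}\,dx,\qquad \varepsilon_\zeta\uparrow\frac{x_+-s^2}{4}=\varepsilon\quad(\zeta\downarrow0). \tag{A.1}$$
If $\gamma\le1/4$, the same facts give $\|A\|\le4$ and $\dim\ker\Pi\le n\zeta^{3/2}$ for large $n$.

We use two standard results [13, Theorem 5.2.7 and Corollary 8.6.3].

- A function on $SO(n)$ that is $\kappa$-Lipschitz in Frobenius norm deviates from its mean by more than $\kappa t$ with probability at most $2e^{-cnt^2}$.
- If a centered process on a Euclidean set $S$ has increments of sub-Gaussian norm at most $\kappa|x-x'|$, its expected supremum is at most $C\kappa$ times the Gaussian width of $S$. This is Talagrand's comparison inequality.

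**Proof for Proposition 2.1:**

For an $n\times r$ matrix $Y$ with rows $Y_i$, set $\Phi(Y)=n^{-1}\sum_iv(\sqrt nY_i)$. Then $P_Bv=\Phi(OAB)$, $\|\nabla\Phi(0)\|_F\le M$, and $\nabla\Phi$ is $M$-Lipschitz. For every orthonormal $n\times r$ frame $F$,
$$E\Phi(OF)\to Ev(G),\qquad E\|\nabla\Phi(OF)\|_F^2\to\|\nabla v\|_2^2. \tag{A.2}$$
The singular values of $AB$ are at least one, so $AB$ is within Frobenius distance $\Delta$ of such a frame. Also $\Delta\le16r$.

Take $\zeta=M^{3/2}$ and $\tau=M^{10/9}$, so that $M\zeta^{-1/2}=M^{1/4}$. Write $AB=L+H$, where $L=A(I-\Pi)B$ and $H=A\Pi B$. Then
$$\Gamma L=0,\qquad H=\Gamma^TW\ \text{ with }\ \|W\|_F^2\le\Delta,\qquad \|H\|_F^2\le2\Delta/\zeta .$$
The possible $L$ lie in a ball of radius $4\sqrt r$ and dimension at most $rn\zeta^{3/2}$. They therefore have an $M^3$-net $\mathcal N$ with $\log|\mathcal N|\le Cn\tau^2$.

Replace $L$ by its nearest net point, which changes $\Phi$ by at most $CM^4$. By concentration, a deviation bound of $C\tau$ times the Lipschitz constant survives a union bound over $\mathcal N$. For $L\in\mathcal N$, write
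$$\Phi(O(L+H))=I_1+I_2+I_3,$$
where $I_1=E[\Phi(O(L+H))\mid OL]$ and $I_2=\langle\nabla\Phi(OL),OH\rangle$. We bound each term uniformly in $H$.

*First term.* By rotation invariance, $I_1$ depends on $H$ only through the bounded $r\times r$ matrix $(H^TH)^{1/2}$. It is $CM$-Lipschitz in this matrix and in $O$. A further net, of size independent of $n$, gives $I_1\le EI_1+CM\tau$ uniformly whp. By (A.2),
$$I_1\le Ev(G)+CM(\tau+\Delta).$$

*Second term.* We have $I_2\le\sqrt\Delta\,N_L$, where $N_L=\|\Gamma O^T\nabla\Phi(OL)\|_F$ is $CM^{1/4}$-Lipschitz in $O$. The law of $O^T\nabla\Phi(OL)$ is invariant under the rotations fixing $L$. As $\Gamma L=0$, this gives
$$EN_L^2\le\frac{\|\Gamma\|_F^2}{n-r}\,E\|\nabla\Phi(OL)\|_F^2 .$$
Moreover, $L$ is within $M^3+C\sqrt{\Delta/\zeta}$ of an orthonormal frame. By (A.1) and (A.2), whp $N_L\le\sqrt\varepsilon\|\nabla v\|_2+CM^{1/4}(\tau+\sqrt\Delta)$. Therefore
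$$I_2\le\sqrt{\varepsilon\Delta}\,\|\nabla v\|_2+CM^{1/4}(\tau^2+\Delta).$$

*Third term.* Given $OL$, write $O=O_0O'$, with $O_0$ fixed and $O'$ Haar distributed on the rotations fixing $L$. Put
$$\Psi(Y)=\Phi(O_0(L+Y))-\Phi(O_0L)-\langle\nabla\Phi(O_0L),O_0Y\rangle .$$
Since $EO'H=0$, we have $I_3=\Psi(O'H)-E\Psi(O'H)$.

For $D>0$, the set $S_D=\{\Gamma^TW:\|W\|_F^2\le D\}$ has radius at most $\rho=\sqrt{2D/\zeta}$. Its Gaussian width is at most $\sqrt{rD}\|\Gamma\|_F\le C\sqrt{nD}$. Since $\nabla\Psi(0)=0$ and $\nabla\Psi$ is $M$-Lipschitz, the map
$$O'\mapsto\Psi(O'H)-\Psi(O'H')$$
is $2M\rho\|H-H'\|_F$-Lipschitz for $H,H'\in S_D$. Concentration and Talagrand's inequality yield
$$E\sup_{S_D}I_3\le CM\rho\sqrt D\le CM^{1/4}D .$$
The supremum is $M\rho^2$-Lipschitz in $O'$, and $M\rho^2\tau\le2M^{1/4}D$. Applying these bounds to the finitely many dyadic $D\in[M^2,32r]$ gives $I_3\le CM^{1/4}(\Delta+M^2)$ uniformly whp.

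Adding the three bounds completes the proof. □

The next lemma is a uniform form of the rank-one Wasserstein bound of [11].

**Lemma A.1.** *Uniformly over unit vectors $b$, the empirical law of the entries of $Xb$ is within $W_2$-distance $\varepsilon+o_p(1)$ of $N(0,1)$. Consequently, the coordinate marginals $P_{B,j}$ of $P_B$ satisfy, uniformly in $B$,*
$$\sum_{j\le r}W_2^2\big(P_{B,j},N(0,1)\big)\le\varepsilon\Delta+o_p(1). \tag{A.3}$$

*Proof.* Let $\mathcal Y$ be the set of $y\in\mathbb R^n$ with $|y|\le3\sqrt n$ whose empirical law is at distance at least $\varepsilon+\eta$ from $N(0,1)$. Let $Z\in\mathbb R^n$ and $Z'\in\mathbb R^p$ be independent standard Gaussians. Gordon's min–max inequality [7] gives
$$P\Big(\min_{|b|=1,\,y\in\mathcal Y}|Xb-y|\le0\Big)\le2P\Big(\min_{y\in\mathcal Y}|Z-y|\le|Z'|\Big).$$
The right side tends to zero, because $|Z'|/\sqrt n\to\varepsilon$ and the empirical law of $Z$ converges in $W_2$. Since $\|X\|\le3\sqrt n$ whp, the first claim follows. The second follows from the identity
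$$E(sY-G)^2-\varepsilon^2=s\big[E(Y-G)^2-\varepsilon(EY^2-1)\big],$$
valid for any coupling of a scalar $Y$ with $G$. □

**Lemma A.2.** *For every $c>0$ there is $c'>0$ such that, whp, $l(B,\theta)/n\le l_*+c$ for all $B$ and all $\theta\in\Theta_K$ with $f_\theta$ within $L^1$-distance $c'$ of a Gaussian density.*

*Proof.* Otherwise, Lemma A.1 provides laws $P_j$ and parameters $\theta_j$ with three properties. All one-dimensional marginals of $P_j$ are within $\varepsilon+1/j$ of $N(0,1)$, the density $f_{\theta_j}$ is within $1/j$ of a Gaussian, and $P_j\log f_{\theta_j}>l_*+c$.

Along a subsequence, $P_j\to P$ weakly and $\theta_j\to\theta$, with $f_\theta$ Gaussian. The log-densities converge locally uniformly and are uniformly bounded above, so $P\log f_\theta\ge l_*+c$. But each marginal of $P$ is within $\varepsilon$ of $N(0,1)$, and thus has standard deviation at least $s$. Hence $P\log f_\theta\le-\frac12\log\det(2\pi e\operatorname{Cov}P)\le l_*$, a contradiction. □

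The next lemma shows that the constant $\varepsilon$ in Proposition 2.1 is sharp.

**Lemma A.3.** *Fix $\zeta>0$. Let $\psi:\mathbb R\to\mathbb R$ be piecewise continuous with at most linear growth, and let $\|\psi\|_2$ be sufficiently small in terms of $\gamma$ and $\zeta$. Put $\nu^2=\|\psi\|_2^2-(E[G\psi(G)])^2$. There is a data-dependent $B$ for which the first coordinates of the points of $P_B$ are $z_i+d_i$, where $z$ is uniform on the sphere of radius $\sqrt n$ and, up to $o_p(1)$,*
$$\Delta=\varepsilon_\zeta\nu^2,\qquad\frac1n\sum_i\psi(z_i)d_i\ge\varepsilon_\zeta\nu^2-C\|\psi\|_2^3,\qquad\frac1n\sum_id_i^2\le C\|\psi\|_2^2 .$$
*Here $C=C(\gamma,\zeta)$. If $E\psi(G)=0$, the covariance of $P_B$ is $\operatorname{diag}(1+\Delta,1,\dots,1)+o_p(1)$.*

*Proof.* Let $b_1,\dots,b_r$ be the bottom eigenvectors of $A^TA$. They lie in $\ker\Pi$ for large $n$. Define
$$z=\sqrt n\,OAb_1,\qquad\tilde\psi=O^T\psi(z)/\sqrt n,\qquad w=(A^TA-I)^{-1}\Pi A^T\tilde\psi,$$
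with $\psi$ applied entrywise. Then $|w|\le C|\tilde\psi|$ and $|\tilde\psi|\to\|\psi\|_2$. Take $b=\sqrt{1-|w|^2}\,b_1+w$ and $B=(b,b_2,\dots,b_r)$, so that $d=\sqrt n\,OA(b-b_1)$. Direct calculation gives
$$\Delta=|\Gamma\tilde\psi|^2+o(1),\qquad n^{-1}\psi(z)^Td\ge|\Gamma\tilde\psi|^2-|\tilde\psi||w|^2,\qquad n^{-1}|d|^2\le C|w|^2 .$$

Given $z$, the component of $\tilde\psi$ orthogonal to $Ab_1$ has uniform direction, and its squared length tends to $\nu^2$. Since $\Gamma Ab_1=0$, (A.1) gives $|\Gamma\tilde\psi|^2\to\varepsilon_\zeta\nu^2$ in probability. Polarizing this limit with the constant function $1$ gives $n^{-1}\sum_id_i\to\varepsilon_\zeta E\psi(G)$. The last claim follows because $B^TA^TAB$ is diagonal. □

**Proof for Theorem 3.1:**

Let $h_j$ be the orthonormal Hermite polynomials, and let $\xi$ follow the $K$-point Gauss–Hermite quadrature rule, as in [14]. Then $Eh_j(\xi)=0$ for $1\le j<2K$. Also $Eh_{2K}(\xi)\ne0$, since otherwise the rule would be exact for $h_K^2$, which vanishes at its nodes.

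Consider the standardized mixture whose first coordinate is $\lambda\xi+\sqrt{1-\lambda^2}\,G$ and whose other coordinates are independent standard Gaussians. For small $\lambda$ it lies in $\Theta_K^{\rm com}\cap\Theta_K^{\rm loc}(\delta)$. The functions $g$ and $u$ depend only on the first coordinate, and
$$g=\sum_{j\ge2K}\lambda^jE[h_j(\xi)]\,h_j,\qquad(1+g(y))^{-1}\le Ce^{C\lambda^2y^2},\qquad|u''|\le C\lambda^2 .$$
The last bound follows from $u''(y)=1-(1-\lambda^2)^{-1}+(1-\lambda^2)^{-2}\operatorname{Var}(\lambda\xi\mid y)$.

Let $a=\|g\|_2$ and $\lambda\to0$. The standard bounds $|h_j(x)|\le e^{x^2/4}$ and $\|h_j\|_q\le(q-1)^{j/2}$, $q\ge2$, show that
$$g/a\to\pm h_{2K},\qquad g'/a\to\pm\sqrt{2K}\,h_{2K-1}$$
in every $L^q(\phi)$ with $q<\infty$. We have $u'=g'/(1+g)$ and $|u-g+g^2/2|\le|g|^3\max\{1,(1+g)^{-1}\}$. Since $2K-1>1$, it follows that
$$Eu=-\tfrac12a^2(1+o(1)),\qquad\|u'\|_2^2=2Ka^2(1+o(1)),\qquad E[Gu'(G)]=o(a). \tag{A.4}$$

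By (A.1), we can fix $\zeta$ with $2K\varepsilon_\zeta>1$. Apply Lemma A.3 with $\psi=u'$, and use $u(z_i+d_i)\ge u(z_i)+u'(z_i)d_i-C\lambda^2d_i^2$. This gives
$$P_Bu-\tfrac12\Delta\ge\tfrac12a^2\big(2K\varepsilon_\zeta-1+o(1)\big)+o_p(1),$$
where $o(1)$ refers to $\lambda\to0$. Fix a small $\lambda$. The theorem follows from (2.2) and Lemma A.2. □

The collapse theorems require two more lemmas. The first reduces collapse to a Bernstein-type inequality for $g$.

**Lemma A.4.** *For $c>0$ and $\eta\in(0,1)$ there are $t_0,a_0>0$, depending only on $r,c,\eta$, with the following property. Let $\gamma\le1/4$, and let $\Theta\subset\Theta_K$ be a compact set on which*
$$|m_k|\le c,\qquad\|T_k\|\le t_0,\qquad0<\|g\|_2\le a_0,\qquad\varepsilon\|\nabla g\|_2^2\le(1-\eta)\|g\|_2^2 .$$
*Then for some $c'>0$, whp $l(B,\theta)/n\le l_*-c'$ for all $B$ and all $\theta\in\Theta$.*

*Proof.* Fix $\theta\in\Theta$ and put $a=\|g\|_2$. Below, $o(\cdot)$ refers to $a\to0$, uniformly in $K$, $\gamma$ and $\theta$.

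The Hermite coefficients of $1+g$ have generating function
$$\sum_k\pi_k\exp\big(z^Tm_k+z^TT_kz/2\big). \tag{A.5}$$
Thus the dilation $(m_k,T_k)\mapsto(\lambda m_k,\lambda^2T_k)$ multiplies $g_j$ by $\lambda^j$. In particular, $S_\lambda=(\sum_j\lambda^{2j}\|g_j\|_2^2)^{1/2}$ is bounded in terms of $r$ and $\lambda c$ whenever $\lambda^2t_0\le1/2$.

Take $\lambda=80\sqrt r$, $\lambda_1=(2\lambda)^{50}$ and $t_0=\min\{1/(2\lambda_1^2),\eta/(64r)\}$. Hölder's inequality gives
$$S_{2\lambda}\le a^{49/50}S_{\lambda_1}^{1/50}\le Ca^{49/50}.$$
Mehler's formula states that $\sum_\alpha\rho^{|\alpha|}h_\alpha(y)^2=(1-\rho^2)^{-r/2}e^{\rho|y|^2/(1+\rho)}$. With $\rho=\lambda^{-2}$, Cauchy–Schwarz gives
$$|g(y)|+|\nabla g(y)|+\|\nabla^2g(y)\|\le CS_{2\lambda}\,e^{|y|^2/(2\lambda^2)} .$$
In particular $\|g\|_4\le C$. If $R^2=64r\log(1/a)$, the right side is at most $Ca^{24/25}$ for $|y|\le2R$.

Let $0\le\chi\le1$ be a smooth cutoff that equals one for $|y|\le R$ and zero for $|y|\ge2R$, with its first two derivatives bounded by $C$. Then $v=\chi u$ satisfies the hypotheses of Proposition 2.1 with $M=Ca^{24/25}$, and $M^{19/9}=o(a^2)$. Since $Eg=0$ and $P(|G|>R)\le2ra^{32}$, expanding the logarithm gives
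$$Ev=-\tfrac12a^2(1+o(1)),\qquad\varepsilon\|\nabla v\|_2^2\le(1-\eta+o(1))a^2 .$$

It remains to control the tail. Every $\theta'\in\Theta$ has $u_{\theta'}(y)\le t_0|y|^2+2c|y|+r$. So for small $a_0$ and all $\theta'\in\Theta$ near $\theta$,
$$u_{\theta'}\le v+a^3+2t_0|y|^2\,1_{\{|y|>R\}} .$$
We also have $|y|^21_{\{|y|>R\}}\le4r\sum_j(|y_j|-R/(2\sqrt r))_+^2$. By (A.3), the $P_B$-mean of this function is at most $4r\Delta+Ca^8+o_p(1)$.

Combining these bounds with Proposition 2.1, whp for all $B$ and all such $\theta'$,
$$\begin{aligned}P_Bu_{\theta'}-\frac\Delta2&\le-\frac{1-\eta/2}{2}\Delta+a\sqrt{(1-\eta+o(1))\Delta}-\frac{a^2}2(1+o(1))\\&\le\frac{a^2}2\Big(\frac{1-\eta}{1-\eta/2}-1+o(1)\Big).\end{aligned}$$
This is negative when $a_0$ is small. A finite cover of $\Theta$ and (2.2) complete the proof. □

The last lemma supplies the inequality. Bounds on high moments of a mixing law by its first few appear in [5, 14, 16]. Here we need the sharp leading constant with unknown covariances. The division argument in (i) follows an idea of [6], and the sign-change argument follows [10].

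**Lemma A.5.**

*(i) Fix $K$ and $r$. If $|m_k|\le\delta$ and $\|T_k\|\le\delta^2$ with $\delta$ sufficiently small, then $\|\nabla g\|_2^2\le(2K+C\delta^2)\|g\|_2^2$, uniformly in the weights.*

*(ii) For $c,\eta>0$ there are $t_1>0$ and $K_0$, depending only on $r,c,\eta$, such that the following holds. If $K\ge K_0$, $|m_k|\le c$, and $T_k=T$ for all $k$ with $\|T\|\le t_1$, then $\|\nabla g\|_2^2\le((2+\eta)K+1)\|g\|_2^2$.*

*Proof.* Let $Y$ follow the standardized mixture, and put $\beta_j(\omega)=Eh_j(\omega^TY)$ for unit $\omega$. This is the $j$-form of a symmetric tensor with Frobenius norm $\|g_j\|_2$. By Banach's theorem [2], no entry of a symmetric tensor exceeds in modulus the supremum of the modulus of its form on the sphere. Hence
$$\sup_\omega|\beta_j(\omega)|\le\|g_j\|_2\le r^{j/2}\sup_\omega|\beta_j(\omega)|. \tag{A.6}$$
Each $\omega^TY$ is a univariate mixture satisfying the same hypotheses. In both parts, we first bound the coefficients $\beta_j$ of a univariate mixture and then use $\|\nabla g\|_2^2=\sum_jj\|g_j\|_2^2$.

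*(i)* By (A.5), each $\beta_j$ is a polynomial in the $3K$ variables $\pi_k,m_k,T_k$. The ideal generated by all $\beta_j$, $j\ge1$, is generated by some $\beta_1,\dots,\beta_N$. Take a monic lexicographic Gröbner basis of it.

Give the variables weights $\rho_1\gg\dots\gg\rho_{3K}\gg1$, and give a polynomial with coefficients $c_\alpha$ the norm $\sum_\alpha|c_\alpha|\rho^\alpha$. The weights can be chosen so that, in each basis element, the non-leading part has at most half the norm of the leading term. Each step of the division algorithm then lowers the norm by at least half the norm of the term removed. So the absolute coefficients of the quotients sum to at most twice the norm of the dividend.

By (A.5) and Cauchy's estimate on $|z|=\sqrt j$, the norm of $\beta_j$ is at most $C^j$. Therefore
$$|\beta_j|\le C_1^j\max_{1\le i\le N}|\beta_i|\quad\text{on }[-1,1]^{3K},$$
for some $C_1\ge1$. Let $\delta_0=1/(2C_1)$. By dilation, mixtures with $|m_k|\le\delta_0$ and $|T_k|\le\delta_0^2$ satisfy $|\beta_j|\le2^{-j}\delta_0^{-N}\|g\|_2$. Their normalized functions $g/\|g\|_2$ thus form a relatively compact subset of $L^2(\phi)$.

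We claim that these mixtures satisfy
$$\|g\|_2\le C\Big(\sum_{i=1}^{2K}\beta_i^2\Big)^{1/2}.$$
If not, a sequence of normalized functions converges to a unit vector $g^\infty$ orthogonal to all polynomials of degree at most $2K$.

A nonzero linear combination of $K+1$ univariate Gaussian densities with distinct variances has at most $2K$ zeros [10]. By perturbing the variances, each $g$ has at most $2K$ sign changes. So $Qg\ge0$ for some polynomial $Q$ of degree at most $2K$ with $\|Q\|_2=1$. A subsequential limit gives $Q^\infty g^\infty\ge0$ and $E[Q^\infty g^\infty]=0$. This forces $g^\infty=0$, and the claim follows.

For general $r$, apply the claim and (A.6) to the mixture dilated by $\delta_0/\delta\ge1$. We obtain
$$\|g_j\|_2\le Cr^{j/2}(\delta/\delta_0)^{j-2K}\|g\|_2\qquad(j>2K),$$
and summation proves (i).

*(ii)* Define polynomials $q_j$ by $\sum_jq_j(x)z^j/\sqrt{j!}=e^{zx+Tz^2/2}$, and put
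$$\beta_j^{(k)}=\sum_{i=1}^K\pi_i\,q_j(m_i)\prod_{\ell\le k}(m_i-m_\ell).$$
Then $\beta_j^{(0)}=\beta_j$ and $\beta_j^{(K)}=0$. The three-term recurrence for $q_j$ gives
$$\beta_j^{(k)}=\sqrt{j+1}\,\beta_{j+1}^{(k-1)}-m_k\beta_j^{(k-1)}-T\sqrt j\,\beta_{j-1}^{(k-1)}. \tag{A.7}$$

Let $\lambda^{\eta/(2+\eta)}=2\sqrt{10r}$, and choose $K_0,t_1$ so that $c\lambda/\sqrt{K_0}+t_1\lambda^2\le1/2$. For $J>2K$, set
$$U_k=\sum_{k<j\le2K-k}\lambda^j|\beta_j^{(k)}|,\qquad V_k=\sum_{2K-k<j\le J-k}\lambda^j|\beta_j^{(k)}| .$$
Use (A.7) directly on the first range. On the second range, where $j>K$, solve it for $\beta_{j+1}^{(k-1)}$. For $1\le k\le K$, this yields
$$U_k\le\frac{3\sqrt{2K}}{2\lambda}U_{k-1},\qquad V_{k-1}\le\frac\lambda{\sqrt K}V_k+\frac12(U_{k-1}+V_{k-1}).$$
Since $V_K=0$, iteration gives
$$V_0\le\sum_{k<K}(2\lambda/\sqrt K)^kU_k\le5^KU_0 .$$

Now $U_0\le2K\lambda^{2K}\|g\|_2$, and $J$ is arbitrary. By (A.6), for $j>(2+\eta)K$,
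$$\|g_j\|_2\le r^{j/2}10^K\lambda^{2K-j}\|g\|_2\le2^{-j}\|g\|_2 .$$
As $\sum_jj4^{-j}<1$, (ii) follows. □

**Proof for Theorem 3.2:**

Choose $\eta>0$ with $2K\sqrt{\gamma_1}\le1-2\eta$, and note that $s\ge1/2$. By Lemma A.5(i), for small $\delta$ the inequalities required in Lemma A.4 hold at every $\theta\in\Theta_K^{\rm loc}(\delta)$ with $f_\theta\ne f_*$, for all $\gamma\le\gamma_1$.

For $c>0$, apply Lemma A.4 to the compact subset where $\int|f_\theta-f_*|\ge c$. Since $f_*$ attains $l_*+o_p(1)$, the maximizer lies outside this subset whp. Thus $f_{\hat\theta}\to f_*$, and Lemma A.2 gives the convergence of the maximum. □

**Proof for Theorem 3.3:**

Let $\gamma\le1/4$. By Lemma A.1, whp all one-dimensional marginals of all $P_B$ are within $W_2$-distance $5\varepsilon$ of $N(0,1)$. The Cramér–Wold theorem and convergence of second moments then give
$$W_2(P_B,N_r(0,I))\le\omega(\varepsilon),$$
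for a positive function $\omega$ that depends only on $r$ and tends to zero with $\varepsilon$.

As $|\nabla u(y)|\le C(1+|y|)$ with $C$ independent of $K$, we have $P_Bu\le Eu+C\omega(\varepsilon)$. By (2.2) and $\Delta\ge0$, the maximizer satisfies whp
$$0\le-Eu_{\hat\theta}(G)\le2C\omega(\varepsilon). \tag{A.8}$$
Here $-Eu$ is the Kullback–Leibler divergence from $\phi$ to the standardized mixture.

*(a)* Consider all pairs of a mixing law on $\{|m|\le2c_1\}$ and a matrix $T$ with $c_2I\preceq I+T\preceq4c_3I$. This set is compact and does not depend on $K$ or $\gamma$, and $-Eu$ is continuous on it.

If $-Eu=0$, characteristic functions show that the mixing law is Gaussian. Having compact support, it is the point mass at zero, and then $T=0$. Also $\|g\|_2$ is continuous at this pair. So (A.8) makes $\|T\|$ and $\|g\|_2$ arbitrarily small at the maximizer once $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of $K$.

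Apply Lemma A.5(ii) with $\eta/2$, adding components of weight zero if $K<K_0$. It gives
$$\|\nabla g\|_2^2\le\big((2+\eta/2)K+C'\big)\|g\|_2^2 .$$
If $1/\varepsilon\ge(2+\eta)K+C$ with $C\ge\max\{2C',1/\varepsilon_0\}$, then
$$\varepsilon\|\nabla g\|_2^2\le\frac{2+\eta/2}{2+\eta}\,\|g\|_2^2 .$$
Lemmas A.4 and A.2 now give collapse, as in the preceding proof.

*(b)* When all weights are at least $\pi_0$, linear independence of distinct Gaussian densities shows that $-Eu=0$ only if every $m_k$ and $T_k$ vanishes. Let $\delta$ be given by Theorem 3.2 with $\gamma_1=1/(8K^2)$. By compactness and (A.8), for small $\gamma$ the maximizer lies in $\Theta_K^{\rm loc}(\delta)$ whp. The preceding proof then applies. □

## Appendix B: Two Counter Examples

In both examples, $\gamma\in(0,1)$ is arbitrary and $\zeta$ is fixed with $\varepsilon_\zeta>0$.

**The completed likelihood has no threshold.** Model the remaining $p-r$ coordinates by a Gaussian linear regression on $B^Tx$, and profile out its parameters. Up to a term free of $(B,\theta)$, the criterion becomes
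$$l^{\rm full}(B,\theta)=l(B,\theta)+\tfrac n2\log\det(B^TSB),$$
where $S$ is the centered sample covariance. The best single Gaussian attains $-\frac{nr}2\log(2\pi e)$ for every $B$.

Take the mixture from the proof of Theorem 3.1, whose $u$ is even, and apply Lemma A.3 with $\psi=u'/\varepsilon_\zeta$. Then $\Delta=O(a^2)$. By (2.2) and (A.4), up to $o_p(1)$,
$$\frac{l^{\rm full}}n+\frac r2\log(2\pi e)=P_Bu+\frac{\log(1+\Delta)-\Delta}2\ge\Big(2K-\frac12+o(1)\Big)a^2 .$$
Thus mixtures with a common covariance, arbitrarily close to $f_*$, gain order $n$ at every $\gamma$.

**Rare wide components defeat the unrestricted global fit.** Suppose $c_3>2s^2$, fix $\sigma^2\in(2,c_3/s^2]$, and put $\alpha=1-\sigma^{-2}>1/2$. For large $t$, let the first standardized coordinate follow
$$(1-\pi_2)N(0,1)+\pi_2N(0,\sigma^2),\qquad\pi_2=\sigma e^{-\alpha t^2/2},$$
with the other coordinates independent standard Gaussians. Then $u=\log(1-\pi_2+\rho)$ is convex, where $\rho(y)=e^{\alpha(y^2-t^2)/2}$.

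Let $J=[t-2,t-1]$ and $q=P(G\in J)\ge ce^{t-t^2/2}$. Splitting the integrals at $|y|=t$ and using $\alpha>1/2$, we find as $t\to\infty$
$$-Eu\le C\big(\pi_2^2+E\min\{\rho,\rho^2\}\big)\le Cte^{-t^2/2}=o(q),\qquad\|u'\|_2^2\le Ct^3e^{-t^2/2}=o(q).$$

Apply Lemma A.3 with $\psi=(4/\varepsilon_\zeta)1_J$. Up to $o_p(1)$, both $\Delta$ and $n^{-1}\sum_id_i^2$ are $O(q)$, and $n^{-1}\sum_{z_i\in J}d_i\ge(4-o(1))q$. By convexity and Cauchy–Schwarz, moving the points with $z_i\notin J$ lowers the mean of $u$ by at most $o(q)$. For $z_i\in J$, the bound $u(y)\ge\alpha t(y-t)$ gives
$$u(z_i+d_i)-u(z_i)\ge\alpha t(d_i-2)-\log2 .$$
Therefore
$$P_Bu-\tfrac12\Delta\ge(2-o(1))\alpha tq-O(q)+o_p(1).$$
The deterministic part is positive for a large fixed $t$. By (2.2) and Lemma A.2, the fit splits on $\Theta_K$ at every such $\gamma$.
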